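# Fisher Information of Scale of Sums

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much Fisher information of scale is left when $n$ i.i.d. observations are replaced by their sum. If the sum is asymptotically normal or strictly stable, one expects the information of the limit law, as in the location case. We show that this holds under finite variance, while under infinite variance the information may grow almost linearly in $n$. The deciding quantity is a Hellinger-type roughness of the tails, defined without densities. For every index $1<\alpha\le2$, and for $\alpha<1$ under a support condition, the information is bounded iff the roughness is finite, and converges to that of the limit law iff the roughness is zero. For the Cauchy law both conditions remain sufficient, but neither is necessary.

## 1. Motivation and Definition

Let $X_1,X_2,\dots$ be i.i.d. $\sim F$ and $S_n=X_1+\dots+X_n$. Suppose that of the observations $\sigma X_1,\dots,\sigma X_n$ only the total $\sigma S_n$ is recorded. Its information about $\sigma$ is $\sigma^{-2}I_n$, where $I_n:=\mathcal I(F^{*n})$ and

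$$\mathcal I(F):=\sup_{\phi\in\mathcal C_{\rm c1}}\frac{\big(\int x\,\phi'(x)\,F(dx)\big)^2}{\int\phi^2\,dF}\tag{1.1}$$

is the Fisher information of scale of Ruckdeschel and Rieder (2010). Here $\mathcal C_{\rm c1}$ consists of the functions with a continuous, compactly supported derivative, and $0/0:=0$.

These authors prove that $\mathcal I$ is scale invariant, convex and weakly lower semicontinuous. Let $F_0$ denote $F$ without its mass at zero. By their Theorem 2.2, $\mathcal I(F)<\infty$ iff $F_0$ has a density $f$ such that $xf$ is absolutely continuous and $\Lambda:=-(xf)'/f\in L_2(F_0)$. Then $\mathcal I(F)=\int\Lambda^2dF$, with $\Lambda(0):=0$.

Assume that

$$S_n/b_n\Rightarrow G,\qquad G\text{ nondegenerate},\tag{1.2}$$

so that $G$ is strictly stable of some index $\alpha\in(0,2]$. The norming does not affect $I_n$, and semicontinuity gives $\liminf I_n\ge\mathcal I(G)$. Is $\mathcal I(G)$ the limit?

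The possible obstruction lies in the tails. A large value of $S_n$ is typically one large summand, blurred by noise of size $b_n$. A change of scale moves the point $x$ at speed $x$. Any unevenness of $F$ that survives the blur is therefore informative, with weight $x^2$.

**Definition 1.1.** For a distribution $F$ not concentrated at $0$, let $M(dx)=x^2F(dx)$, $V(b)=M[-b,b]$, and

$$\omega^2(b,L):=\frac1b\int_{|x|>L}\Big(\sqrt{M(x,x+b]}-\sqrt{M(x-b,x]}\Big)^2dx .$$

The *tail roughness* of $F$ is

$$\kappa(F):=\lim_{K\to\infty}\ \limsup_{b\to\infty}\ \frac{\omega^2(b,Kb)}{V(b)}\in[0,\infty].$$

**Remark 1.2.** Like $\mathcal I$, the roughness is scale invariant and needs no density. It vanishes under finite variance, since $\omega^2(b,Kb)\le2M(|x|>(K-1)b)$.

We allow no centering in (1.2) for the following reason. If $(S_n-c_n)/b_n\Rightarrow G$ and $|c_n|/b_n\to\infty$, the test functions $\phi((x-c_n)/b_n)$ show that $I_n\to\infty$. ∎

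For location there is no such obstruction. Under finite variance, the location information of the normed sums converges to that of the normal law once it is finite (Johnson and Barron, 2004; Bobkov, Chistyakov and Götze, 2014a). Bobkov, Chistyakov and Götze (2014b) extend this to non-extremal stable limits.

For scale, the closest results concern Lévy processes in small time. Aït-Sahalia and Jacod (2008) treat a stable process plus a less active perturbation. Ivanenko, Kulik and Masuda (2015) treat locally stable processes whose Lévy density $m$ has $xm'/m$ bounded near zero. These are sufficient conditions. The counterpart of the latter for sums is a special case of Proposition 3.2 i) below.

## 2. Main Results

The first statement adapts a known argument from the location case (Artstein, Ball, Barthe and Naor, 2004).

**Proposition 2.1.** $\mathcal I(F_1*F_2)\le\mathcal I(F_1)+\mathcal I(F_2)$, and $I_n/n$ is nonincreasing.

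**Theorem 2.2.** *Assume (1.2) and $\mathcal I(F)<\infty$. Then $\mathcal I(G)<\infty$, and:*

*a) For every $\alpha\in(0,2]$,*

$$\kappa(F)<\infty\ \Longrightarrow\ \sup_nI_n<\infty,\qquad\qquad\kappa(F)=0\ \Longrightarrow\ I_n\to\mathcal I(G).$$

*b) Both implications are equivalences if $1<\alpha\le2$, and also if $\alpha<1$ and $F_0\ll G$.*

The condition $F_0\ll G$ fails only if $G$ lives on one half-line and $F$ charges the other. If merely $I_k<\infty$ for some $k$, the theorem applies to $F^{*k}$, and Proposition 2.1 extends its conclusions from the multiples of $k$ to all large $n$.

The index $1$ cannot be included in b).

**Theorem 2.3.** *There is an $F$ with $\mathcal I(F)<\infty$ such that $S_n/n$ converges to a (shifted) Cauchy law $G$ and $I_n\to\mathcal I(G)$, although $\kappa(F)=\infty$.*

We do not obtain a necessary and sufficient condition in the two cases omitted from b).

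## 3. Consequences for the Scale Model of a Sum

For a sample of independent totals $\sigma S_n$, the information bound is $\sigma^2/I_n$. As $n\to\infty$, M-estimates with fixed scores $\phi(\cdot/b_n)$ can approach the asymptotic variance $\sigma^2/\mathcal I(G)$ and no smaller one. Thus $I_n\to\mathcal I(G)$ means that no efficiency is lost by treating the totals as normal or stable.

**Proposition 3.1.** *If $F$ has mean zero and finite positive variance, then $I_n\to2$ iff $I_k<\infty$ for some $k$.*

This allows an atom at zero, in which case every $S_n$ has infinite location information.

**Proposition 3.2.** *Under the assumptions of Theorem 2.2, each of the following implies $\kappa(F)=0$, and hence $I_n\to\mathcal I(G)$:*

*i) $\int_{|x|>b}\Lambda^2dF=O(V(b)/b^2)$, as is the case if $xf'/f$ is bounded near $\pm\infty$;*

*ii) $\alpha>1$, and $f$ is monotone near $+\infty$ and near $-\infty$.*

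Beyond finite variance, the size of the tails guarantees nothing.

**Proposition 3.3.** *Let $\mathcal I(F)<\infty$, $\int x^2dF=\infty$ and $\varepsilon_n\to0$. There is an even continuous function $\vartheta$, with $\frac12\le\vartheta\le2$ and with a limit at infinity, such that $F'=\vartheta F$ is a probability with*

$$\mathcal I(F')<\infty,\qquad\mathcal I(F'^{\,*n})\ge n\,\varepsilon_n\quad\text{for all large }n.$$

If $F$ is symmetric and satisfies (1.2), then so does $F'$, with the same $G$. Hence the information of scale can diverge along asymptotically normal sums.

## Appendix A. Proofs and Domains of Attraction

Constants $C,c>0$ may depend on $F$, but not on the running variables. We write $|\mu|$ for total mass, $\|g\|$ for the norm in $L_2(dx)$, and $\|g\|_L$ for the norm of $g1_{\{|x|>L\}}$. Further, $\Delta_yg=g(\cdot+y)-g$ and $\bar F(b)=F(|x|>b)$.

Formula (1.1) extends $\mathcal I$ to a homogeneous, subadditive functional on finite measures. For a density $q$ put $J[q]=((xq)')^2/q$. By Cauchy–Schwarz, $J[\sum q_i]\le\sum J[q_i]$.

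If $\mathcal I(F)<\infty$, the proof of Ruckdeschel and Rieder (2010, Thm. 2.2) gives

$$\int x\phi'\,dF=\int\phi\Lambda\,dF\quad(\phi\in\mathcal C_{\rm c1}),\qquad\int\Lambda\,dF=0,\qquad|xf(x)|\le\mathcal I(F)^{1/2}.\tag{A.1}$$

Moreover $h:=|x|\sqrt f$ is locally absolutely continuous, with $|h'|=\frac12|1-\Lambda|\sqrt f\in L_2$.

### Proof of Proposition 2.1

Let $X\sim F$ have finite information and be independent of $Y$. Since $xf$ is bounded, $X\phi'(X+Y)$ is integrable. Conditioning on $Y$ gives $E\,X\phi'(X+Y)=E\,\Lambda(X)\phi(X+Y)$. So the score of a sum is the conditional expectation of the sum of the scores, which proves the first claim.

Let $I_m<\infty$, with score $\Lambda_m$, and let $n>m$. Averaging over the subsets of size $m$,

$$E\,S_n\phi'(S_n)=\tfrac nm E\,S_m\phi'(S_n)=\tfrac nm E\,\Lambda_m(S_m)\phi(S_n).$$

Now use Cauchy–Schwarz and $\operatorname{Var}E[\phi(S_n)\mid S_m]\le\frac mn\operatorname{Var}\phi(S_n)$ (Dembo, Kagan and Shepp, 2001). ∎

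### Domains of attraction

We recall some consequences of (1.2); see Feller (1971, Ch. XVII), Ibragimov and Linnik (1971), and Bobkov, Chistyakov and Götze (2014b, Secs. 5–6).

* $V$ and $b_n$ vary regularly, with indices $2-\alpha$ and $1/\alpha$. We may take $b_n$ increasing with $V(b_1)>0$. Then $a_n^2:=b_n^2/n\asymp V(b_n)$.
* $b^2\bar F(b)/V(b)\to(2-\alpha)/\alpha$, and $nb_n^{-1}\int_{|x|\le b_n}x\,dF$ is bounded.
* If $\alpha<1$, then $F(b,\infty)/\bar F(b)\to c_+$, where $c_+>0$ iff $G(0,\infty)>0$.
* $E|S_n|^r\le C_rb_n^r$ for $0<r<\alpha$.
* For some $\delta_0>0$, $|\hat F(t/b_n)|^n\le Ce^{-c|t|^{\alpha/2}}$ on $|t|\le\delta_0b_n$.
* $G$ has a smooth density, whose zero set is empty or a half-line.

Potter's bounds and Karamata's theorem (Bingham, Goldie and Teugels, 1987, Secs. 1.5–1.6) are used freely.

Put $T_bg(x)=\big(b^{-1}\int_x^{x+b}g^2\big)^{1/2}$. This map commutes with translations, and $|T_bg-T_b\tilde g|\le T_b(g-\tilde g)$. In particular it contracts $L_2$-distances. Hence

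$$\kappa(F)=\lim_K\limsup_b\frac{\|\Delta_bT_bh\|_{Kb}^2}{V(b)}\le\lim_K\limsup_b\frac{\|\Delta_bh\|_{Kb}^2}{V(b)}.\tag{A.2}$$

Since $\lim_K\limsup_bb^2\bar F(Kb)/V(b)=0$, changing $h$ by $O(b\sqrt f)$ affects neither expression. For the same reason $\Delta_bh$ may be replaced by $x\Delta_b\sqrt f$.

### A local inequality

For a finite measure $\mu$ on $(0,1]$ let

$$d^2(\mu)=\sum_I|I|\Big(\sqrt{\mu(I^+)}-\sqrt{\mu(I^-)}\Big)^2,$$

where $I$ runs over the dyadic subintervals of $(0,1]$, with halves $I^\pm$.

**Lemma A.1.** *Let $\varphi\ge0$ be smooth on $\mathbb R$ and vanish outside $[0,1]$, and put $m=\int\varphi$. With $C$ depending only on a bound for $\|\varphi^{(12)}\|_\infty$,*

$$\varphi+\frac{\varphi'^2}{\varphi}\le Cm^{1/4},\qquad\frac{(\int\varphi'd\mu)^2}{\int\varphi\,d\mu}\le Cm^{1/4}d^2(\mu).$$

*Proof.* Let $\ell=\|\varphi''\|_\infty$, so that $m\le\|\varphi\|_\infty\le\|\varphi'\|_\infty\le\ell\le C$. From $|\hat\varphi(t)|\le\min(m,C|t|^{-12})$ we get $\ell\le Cm^{3/4}$. The inequality $\varphi'^2\le2\ell\varphi$ (Glaeser, 1963) now gives the first claim.

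Expand $\psi\in\{\varphi,\varphi'\}$ in its uniformly convergent Haar series. With $d=d(\mu)$, Cauchy–Schwarz yields

$$\Big|\int\psi\,d\mu-|\mu|\int_0^1\psi\Big|\le\frac\ell4\sum_I|I|\,|\mu(I^+)-\mu(I^-)|\le\frac\ell2\,d\sqrt{|\mu|}.$$

If $\ell d\le m\sqrt{|\mu|}$, then $\int\varphi\,d\mu\ge m|\mu|/2$. Since $\int_0^1\varphi'=0$, the quotient is then at most $\ell^2d^2/(2m)$. Otherwise Glaeser's inequality bounds it by $2\ell|\mu|\le2\ell^3d^2/m^2$. Finally, $\ell^2/m\le\ell^3/m^2\le Cm^{1/4}$. ∎

### Proof of Theorem 2.2 a)

Assume $\kappa(F)<\infty$. All $I_n$ are finite, so let $n$ be large. Like Bobkov, Chistyakov and Götze (2014b), we decompose according to the number of large summands.

*Step 1: Decomposition.* Let $\tilde F$ be the law of $X_1/b_n$. Take smooth $\chi,\eta$ with $\chi^2+\eta^2=1$, $\eta=0$ on $[-1,1]$ and $\eta=1$ outside $[-2,2]$. Put $A=\chi^2\tilde F$ and $B=\eta^2\tilde F$, and let $\beta$ be the density of $nB$. The measures $nB$ are bounded and tight.

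Fix a nonzero $\zeta\in C_c^\infty(\mathbb R\setminus\{0\})$ with $\zeta^2\le f/2$. Let $Q$ be the image of $\zeta^2dx$ under $x\mapsto x/b_n$, and put $R=A-Q\ge A/2$. By the product rule, $\mathcal I(A),\mathcal I(B),\mathcal I(R)\le C$.

For $j\le n/2$, the measure $A^{*(n-j)}-R^{*(n-j)}$ has a smooth density $u_j\ge0$ of compact support. We write $\tilde F^{*n}=q_n+r_n$, where

$$q_n=\sum_{j\le n/2}\binom nj n^{-j}\,u_j*\beta^{*j},\qquad r_n=\sum_{j\le n/2}\binom njR^{*(n-j)}*B^{*j}+\sum_{j>n/2}\binom njA^{*(n-j)}*B^{*j}.$$

Proposition 2.1 gives $\mathcal I(\mu*\nu)\le|\nu|\mathcal I(\mu)+|\mu|\mathcal I(\nu)$. Hence

$$|r_n|+\mathcal I(r_n)\le Cn(1-|Q|)^{n-1}+Cn2^n(C/n)^{n/2-1}\to0,$$

and therefore $I_n\le\int J[q_n]+o(1)$.

*Step 2: The small summands.* Uniformly in $n$ and $j\le n/2$,

$$\int e^{|z|}u_j(z)\,dz\le C,\qquad\|u_j^{(l)}\|_\infty\le C_l\quad(l\ge0).\tag{A.3}$$

The first bound follows from $\int e^{\pm z}dA\le1+|\int z\,dA|+C\int z^2dA\le1+C/n$.

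For the second, decrease $\delta_0$ so that $|\hat F|\ge\frac12$ on $[-\delta_0,\delta_0]$. For $|t|\le\delta_0b_n$ we have $|\hat A(t)|\le(1+C/n)|\hat F(t/b_n)|$, so

$$|\hat u_j(t)|\le Ce^{-c|t|^{\alpha/2}}+(1-|Q|)^{n/2}.$$

For $|t|>\delta_0b_n$, both $|\hat A|$ and $|\hat R|$ are at most some $\theta<1$, because $F$ has an absolutely continuous part. There $|\hat u_j|\le n\theta^{n/2-1}|\hat Q|$. Since $b_n$ grows polynomially, $\int|t|^l|\hat u_j(t)|\,dt\le C_l$.

*Step 3: One large summand.* By a periodic smooth partition of unity, write $u_j(y)=\sum_{i\in\mathbb Z}\varphi_i(y_i-y)$ with $y_i=i/2$ and $\varphi_i$ as in Lemma A.1. By (A.3), the constant in the lemma is uniform, and $m_i:=\int\varphi_i\le Ce^{-|y_i|}$.

The $i$-th part of $u_j*\beta$ is

$$v_i(z)=\int_0^1\varphi_i(t)\beta(x+t)\,dt,\qquad x=z-y_i.$$

Define $\mu_x(dt)=a_n^{-2}M(b_n(x+dt))$ on $(0,1]$, and $\Gamma_n(x)=d^2(\mu_x)+\int_x^{x+1}\beta$. We claim that

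$$v_i+(1+x^2)\,v_i'^2/v_i\le Cm_i^{1/4}\,\Gamma_n(x).$$

The first part of the lemma bounds $v_i+v_i'^2/v_i$ in this way, which settles $|x|\le3$. For $|x|>3$ we have $\mu_x(dt)=(x+t)^2\beta(x+t)\,dt$. Therefore

$$x^2v_i\asymp\int\varphi_i\,d\mu_x,\qquad|x^2v_i'|\le\Big|\int\varphi_i'\,d\mu_x\Big|+\frac C{|x|}\int|\varphi_i'|\,d\mu_x .$$

Apply the second part of the lemma to the first term, and the first part with Cauchy–Schwarz to the other. This proves the claim.

Since $J[v_i]\le2v_i+C(1+y_i^2)(1+x^2)v_i'^2/v_i$, summation over $i$ bounds $J[u_j*\beta]$. The first part of the lemma bounds $J[u_j]$ similarly. Together,

$$J[u_j](z)+J[u_j*\beta](z)\le C\Psi_n(z),\qquad\Psi_n(z):=e^{-|z|/5}+\sum_ie^{-|y_i|/5}\,\Gamma_n(z-y_i).$$

*Step 4: Several large summands.* For $u=u_j$, $v=u*\beta$ and $j\ge1$,

$$\big(z\,(u*\beta^{*j})\big)'=j\,(zv)'*\beta^{*(j-1)}-(j-1)\,(zu)'*\beta^{*j}.$$

Cauchy–Schwarz gives $J[u*\beta^{*j}]\le2j^2\big(J[v]*\beta^{*(j-1)}+J[u]*\beta^{*j}\big)$. Hence

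$$J[q_n]\le C\,\Psi_n*\sum_{j\ge0}\frac{(j+1)^2}{j!}\,\beta^{*j}.\tag{A.4}$$

The measures defined by this series are bounded and tight.

From the definition of $d$,

$$\int_{|x|>K}d^2(\mu_x)\,dx\le a_n^{-2}\sum_{k\ge1}2^{-k}\,\omega^2\big(2^{-k}b_n,(K-1)_+b_n\big).\tag{A.5}$$

We have $\omega^2(b,0)\le\omega^2(b,Kb)+2V((K+1)b)$ and $\omega(b,0)\le b\|h'\|$. As $\kappa(F)<\infty$, it follows that $\omega^2(b,0)\le Ca_n^2$ for all $b\le b_n$. By (A.4) and (A.5), $\int J[q_n]$ is bounded, and so is $I_n$.

If $\kappa(F)=0$, dominated convergence in (A.5) yields in addition

$$\lim_K\limsup_n\int_{|z|>K}J[q_n]=0.\tag{A.6}$$

*Step 5: The limit.* The $q_n$ converge weakly to the density $\gamma$ of $G$. By (A.3) they converge locally uniformly with all derivatives. By Glaeser's inequality, $J[q_n]$ is locally uniformly bounded.

Where $\gamma>0$, we have $J[q_n]\to J[\gamma]$. In the interior of $\{\gamma=0\}$, Glaeser's inequality applied to $q_n$ times a cutoff gives $J[q_n]\to0$. With (A.6) we obtain $\limsup I_n\le\mathcal I(G)$, and semicontinuity gives $I_n\to\mathcal I(G)$.

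It remains to see that $\mathcal I(G)<\infty$. For $\alpha=1,2$ this is a direct computation. For other $\alpha$, $G$ arises in (1.2) from a law of finite information whose density equals $C_\pm|x|^{-1-\alpha}$ near $\pm\infty$. This law has $\kappa=0$ by the proof of Proposition 3.2 i), so Step 4 and semicontinuity apply. ∎

### Proof of Theorem 2.2 b)

Let $p_n$ be the density of $F^{*n}$ off zero, and put

$$f_n=p_n/n,\qquad\tau(K)=\sup_n\int_{|x|>Kb_n}\big(J[p_n]+p_n\big).$$

Assume that $I_n$ is bounded, so that $\tau(0)<\infty$.

If even $I_n\to\mathcal I(G)$, then $\tau(\infty)=0$. To see this, choose a $C^1$ function $\phi$, supported in some $[-K,K]$, whose quotient (1.1) under $G$ exceeds $\mathcal I(G)-\varepsilon$. The quotient of $\phi(\cdot/b_n)$ under $F^{*n}$ converges to this one, and by (A.1) it is at most $\int_{|x|\le Kb_n}J[p_n]$.

It therefore suffices to prove

$$\kappa(F)\le C\tau(\infty).\tag{A.7}$$

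From now on $n,m,N$ are powers of $2$. We descend from $f_N$ to $f_1=f$ by dyadic telescoping, as in the inverse theorems of approximation theory. The two inputs are

$$\int_{|x|>L}\Big(f_n+\frac{x^2f_n'^2}{f_n}\Big)\le\frac{3\,\tau(L/b_n)}n\tag{A.8}$$

and, by the symmetry between the two halves of $S_{2n}$,

$$f_{2n}(x)=E\big[f_n(x-S_n);\ |S_n|<|x-S_n|\big]\quad\text{a.e.}\tag{A.9}$$

**The case $1<\alpha\le2$.** Put $\varepsilon=(\alpha-1)/4$. Fix $b_*\ge b_1$, $K\ge1$ and $R<\infty$; no constant below depends on these three. Let

$$L=Kb_*,\qquad w(x)=\min\{(|x|-L)_+,R\},\qquad h_n=w\sqrt{f_n},\qquad\tilde h_n(x)=\big(E\,h_n^2(x-S_n)\big)^{1/2}.$$

By (A.8), $\|h_n'\|^2\le C\tau(L/b_n)/n$.

*Step 1.* For all $x,y$,

$$\big|w(x+y)1_{\{|y|<|x|\}}-w(x)\big|^2\le|x|\,|y|\,1_{\{|x|>L/2\}}.$$

So (A.9) and the triangle inequality in $L_2(P)$ give

$$e_n:=\|h_{2n}-\tilde h_n\|\le\Big(\tfrac1nE|S_n|\cdot E\big[|S_n|;|S_n|>L/2\big]\Big)^{1/2}\le Ca_n\min\{1,(b_n/L)^\varepsilon\}.$$

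*Step 2.* Let $\varrho(b)=\max(1,b/b_*)^{1/2}$ and

$$D=\sup\big\{\|\Delta_yT_bh_n\|/\varrho(b):\ n\ge1,\ 0<y\le b\big\}.$$

The truncation ensures $D\le2R<\infty$. We claim that, for all $y,b>0$,

$$\|\Delta_yT_bh_n\|\le CD\varrho(b)\max\{(y/b)^{1/4},(y/b)^{1/2}\}.\tag{A.10}$$

Since $T_{2s}g(x)$ lies between $T_sg(x)$ and $T_sg(x+s)$, we have $\|T_{2s}h_n-T_sh_n\|\le D\varrho(s)$. For $y\ge b$ and $k=\lceil\log_2(y/b)\rceil$, it follows that

$$\|\Delta_yT_bh_n\|\le2D\sum_{i=0}^k\varrho(2^ib)\le CD\min\big\{\varrho(b)(y/b)^{1/2},\ \varrho(y)(1+\log(y/b))\big\}.$$

For $y<b$, removing the common part of the two windows gives $|\Delta_yT_bg|\le(y/b)^{1/2}|\Delta_bT_yg|$. Now use the last display with $y$ and $b$ interchanged. This proves (A.10).

*Step 3.* We have $(T_b\tilde h_n)^2(x)=E\,(T_bh_n)^2(x-S_n)$. For $b_n\le b$, (A.10) and $E|S_n|\le Cb_n$ therefore give

$$\|T_b\tilde h_n-T_bh_n\|\le\big(E\|\Delta_{|S_n|}T_bh_n\|^2\big)^{1/2}\le CD\varrho(b)(b_n/b)^{1/4}.$$

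Let $\delta\in(0,1)$. Given $n$ and $y\le b$, take the least $N\ge n$ with $b_N\ge\delta b$. Then

$$\begin{aligned}\|\Delta_yT_bh_n\|&\le b\|h_N'\|+2\sum_{n\le m<N}\|T_bh_{2m}-T_bh_m\|\\&\le b\|h_N'\|+C\delta^{1/4}D\varrho(b)+2\sum_{b_m\le b}e_m .\end{aligned}$$

Fix $\delta$ with $C\delta^{1/4}\le\frac12$, divide by $\varrho(b)$ and take the supremum. Both $\varrho(b)$ and $b/\varrho(b)$ are nondecreasing, so

$$D\le C\sup_N\frac{a_N}{\varrho(b_N)}\,\tau(L/b_N)^{1/2}+C\sum_m\frac{a_m}{\varrho(b_m)}\min\{1,(b_m/L)^\varepsilon\}.$$

Because $\alpha>1$, Potter's bound gives $a_m/\varrho(b_m)\le CV(b_*)^{1/2}\min\{1,(b_*/b_m)^\varepsilon\}$. Splitting the supremum and the sum at $\sqrt K\,b_*$, we find

$$\|\Delta_{b_*}T_{b_*}h_1\|^2\le D^2\le CV(b_*)\big(\tau(\sqrt K)+K^{-\varepsilon}\big).$$

Let $R\to\infty$, using Fatou's lemma. The limit of $h_1$ differs from $h$ by at most $Kb_*\sqrt f$. Hence (A.2) gives $\kappa(F)\le C(\tau(\sqrt K)+K^{-\varepsilon})$ for every $K$, which proves (A.7).

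**The case $\alpha<1$.** By reflection it suffices to bound the contribution of $x>0$ to (A.2). We may assume that $F$ charges this half-line, so that $c_+>0$.

Put $\bar f(x)=\bar F(x)/x$. Fix $r$ with $\alpha/2<r<\min(\alpha,\frac12)$, and put $\varepsilon=(r-\alpha/2)/2$. Since $n\bar F(b_n)\asymp1$, Potter's bound gives

$$n^{-1/2}(b_n/x)^r\le C\bar F(x)^{1/2}(b_n/x)^\varepsilon\qquad\text{for }b_n\le Cx.\tag{A.11}$$

*Step 1: $f_n\le C\bar f$ on $(0,\infty)$, uniformly in $n$.* By (A.8), for $|y|<x/2$,

$$\big|\sqrt{f_n(x-y)}-\sqrt{f_n(x)}\big|\le Cx^{-1}\sqrt{|y|/n}.$$

Hence (A.9), Jensen's inequality and (A.11) yield, for $b_n\le x$,

$$\begin{aligned}\sqrt{f_{2n}(x)}&\ge P(|S_n|<x/2)\sqrt{f_n(x)}-\frac C{x\sqrt n}\,E\min(|S_n|,x)^{1/2}\\&\ge\big(1-C(b_n/x)^\varepsilon\big)\sqrt{f_n(x)}-C(b_n/x)^\varepsilon\sqrt{\bar f(x)}.\end{aligned}$$

Fix $\delta$ with $C\delta^\varepsilon\le\frac12$. If $b_n\ge\delta x$, then (A.1) gives $f_n(x)\le C/(nx)\le C\bar f(x)$. For smaller $n$, iterate the displayed inequality up to this range. The errors $(b_n/x)^\varepsilon$ have a bounded sum, so the claim follows.

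*Step 2: Increments of $f$.* Let $[g]_L^2=\int_L^\infty g^2x^2/\bar f\,dx$. The weight $x^2/\bar f$ is increasing, and grows at most by a constant factor when $x$ is doubled. By Step 1 and (A.8), $[f_n']_L^2\le C\tau(L/b_n)/n$.

For $x>L\ge4b$, (A.9) gives

$$\begin{aligned}\Delta_bf_{2n}(x)-\Delta_bf_n(x)={}&E\big[\Delta_bf_n(x-S_n)1_{\{S_n<x/2\}}-\Delta_bf_n(x)\big]\\&+E\big[f_n(x+b-S_n);\ x\le2S_n<x+b\big].\end{aligned}$$

Given $S_n=y$, the first integrand has $[\,\cdot\,]_L$-norm at most $C\min(b,|y|)\,[f_n']_{L/2}$. Indeed, for $|y|\le b$ it equals $\Delta_b\Delta_{-y}f_n$, and for $|y|>b$ we estimate its two terms separately. By Step 1 the second expectation is at most $Cbn\bar f(x)^2$, which has norm at most $Cbn\bar F(L)^{3/2}$.

Let $b\ge b_1$, and sum up to the least $N$ with $b_N\ge b$. Using $E\min(b,|S_n|)\le Cb(b_n/b)^r$, (A.11) and $V(b)\asymp b^2\bar F(b)$, we obtain for $K\ge4$

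$$\begin{aligned}[\Delta_bf]_{Kb}&\le C\tau(cK)^{1/2}\sum_{n\le N}\frac b{\sqrt n}\Big(\frac{b_n}b\Big)^r+CbN\bar F(Kb)^{3/2}\\&\le CV(b)^{1/2}\big(\tau(cK)^{1/2}+K^{-\alpha/4}\big).\end{aligned}\tag{A.12}$$

For $b\le b_1$ we simply have $[\Delta_bf]_L\le Cb$.

*Step 3: A lower bound for $f$.* Let $f^{(s)}(x)=s^{-1}\int_x^{x+s}f$. Then

$$|f^{(2s)}(x)-f^{(s)}(x)|\le\frac1{2s}\int_x^{x+s}|\Delta_sf|\le\frac{\sqrt{\bar f(x)}}{x\sqrt s}\,[\Delta_sf]_x .$$

Fix $\lambda\in(0,\frac14)$ and sum over $s=2^{-i}\lambda x$, $i\ge1$, using Step 2. The function $V(s)/s$ varies regularly with index $1-\alpha>0$. So for large $x$,

$$|f(x)-f^{(\lambda x)}(x)|\le C\lambda^{(1-\alpha)/2}\bar f(x),$$

with $C$ independent of $\lambda$. Also $f^{(\lambda x)}(x)/\bar f(x)\to c_+(1-(1+\lambda)^{-\alpha})/\lambda$. Letting $\lambda\to0$, we conclude that $f/\bar f\to\alpha c_+>0$.

Thus $(\Delta_b\sqrt f)^2\le C(\Delta_bf)^2/\bar f$ for large $x$. Now (A.12) and (A.2) give (A.7). ∎

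### Proof of Theorem 2.3

We cut holes into a Cauchy-type tail and put faint oscillations inside them. A single convolution fills the holes enough to hide the oscillations.

*Construction.* Split $\mathbb N$ into consecutive blocks $\mathcal B_k$, $k\ge1$, with $8^k\le\sum_{j\in\mathcal B_k}1/j\le8^k+1$. For $j\in\mathcal B_k$ put $v_j=4^k$ and $\ell_j=j^{1/4}$. Choose positive integer multiples $w_j$ of $v_j$ with $w_{j+1}\ge2W_j$, where $W_j=w_je^{\ell_j}$. Put $x_j=4^jW_j$, and define

$$\begin{aligned}H(x)&=\ell_j^{-1}\log^+(|x-x_j|/w_j)&&\text{if }|x-x_j|\le W_j,\\U(x)&=(jw_j)^{-1/2}\,|\sin(\pi(x-x_j)/v_j)|&&\text{if }|x-x_j|\le w_j,\end{aligned}$$

with $H=1$ and $U=0$ elsewhere. Note that $HU=0$. Let $F$ have the density

$$f=c_0\,(H^2+U^2)/\max(1,x^2).$$

We have $\|H'\|^2\le\sum2/w_j<\infty$ and $\|U'\|^2\le C\sum8^k/16^k<\infty$, so $\mathcal I(F)<\infty$. Further,

$$\int_{|x|>1}|x|\,|f-c_0x^{-2}|\,dx\le C\sum W_j/x_j<\infty.$$

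Hence both tails are $\sim c_0/b$ and the truncated means converge. So $S_n/n$ converges to a shifted Cauchy law, and $V(b)\asymp b$.

*Proof that $\kappa(F)=\infty$.* Let $b=4^k/2$, $j\in\mathcal B_k$ and $|x-x_j|\le w_j-b$. The masses $M(x,x+b]$ and $M(x-b,x]$ equal

$$\frac{c_0b}{jw_j}\Big(\frac12\pm\frac1\pi\sin\frac{2\pi(x-x_j)}{v_j}\Big).$$

Each such $j$ contributes at least $c/j$ to $\omega^2$. For fixed $K$ and large $k$, therefore, $\omega^2(b,Kb)\ge c8^k$, whereas $V(b)\asymp4^k$.

*Proof that $\kappa(F*F)=0$.* By (A.9), $F*F$ has the density

$$p(x)=2E\big[f(x-X_1);\ |X_1|<|x-X_1|\big].$$

On this event $|x|\le2|x-X_1|$. Write $p=p_H+d_1+d_2$, where $p_H$ comes from the term $H^2$ in $f(x-X_1)$. The $j$-th piece of $U^2$ is assigned to $d_1$ if $|X_1|\le w_j$, and to $d_2$ otherwise.

First, $\int x^2d_2\le C\sum_j1/(jw_j)<\infty$. Next, $d_1$ lives on the intervals $|x-x_j|\le2w_j$. There $x^2d_1\le C/(jw_j)$, while the event $X_1\in[-6w_j,-5w_j]$ shows that $x^2p_H\ge c/(\ell_j^2w_j)$. Consequently

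$$\int x^2(\sqrt p-\sqrt{p_H})^2\le2\int x^2d_2+\int\frac{x^2d_1^2}{p_H}\le C+C\sum_j\frac{\ell_j^2}{j^2}<\infty.$$

In (A.2) for $F*F$ we may thus replace $|x|\sqrt p$ by $g=|x|\sqrt{p_H}$.

For $x>2$, $g(x)$ is a constant times the $L_2(P)$-norm of $\frac x{x-X_1}H(x-X_1)1_{\{X_1<x/2\}}$. The negative half-line is analogous. Vary the three factors in turn, and use $f\le C/x^2$. For $b\ge1$ and $K\ge4$ this gives

$$\|\Delta_bg\|_{Kb}^2\le C\|\Delta_bH\|^2+C\int_{|x|>Kb}\frac{b^2}{x^2}\,dx\le C\|\Delta_bH\|^2+Cb/K.$$

It remains to show that $\|\Delta_bH\|^2=o(b)$. We have $1-H=\sum_j\lambda_j$ with $\lambda_j(x)=\ell_j^{-1}\int_{w_j}^{W_j}1_{\{|x-x_j|\le s\}}\,ds/s$. Hence

$$|t|\sum_j|\hat\lambda_j(t)|\le C\sum_j\ell_j^{-1}\min\{1,\ |t|W_j,\ (|t|w_j)^{-1}\}=:\epsilon(t).$$

Since $w_{j+1}\ge2W_j$ and $\ell_j\to\infty$, the function $\epsilon$ is bounded and tends to $0$ as $t\to0$. By Plancherel's theorem for the partial sums and Fatou's lemma,

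$$\|\Delta_bH\|^2\le C\int\min(b^2,t^{-2})\,\epsilon(t)^2dt=o(b).$$

So $\kappa(F*F)=0$. Theorem 2.2 a) gives $I_{2n}\to\mathcal I(G)$, and Proposition 2.1 gives $I_n\to\mathcal I(G)$. ∎

### Proof of Proposition 3.1

If $I_k<\infty$, then Remark 1.2 and Theorem 2.2 a), applied to $F^{*k}$, give $I_{kn}\to\mathcal I(\mathcal N(0,1))=2$. Proposition 2.1 extends this to all indices. The converse is trivial. ∎

### Proof of Proposition 3.2

Let $L=Kb$ with $K\ge2$. Under i),

$$\|\Delta_bh\|_L^2\le b^2\|h'\|_{L/2}^2\le CV(L)/K^2\sim CK^{-\alpha}V(b).$$

Under ii), $(\Delta_b\sqrt f)^2\le-\Delta_bf$ for large $x$, and $Lf(L)\le2\bar F(L/2)$. Therefore

$$\int_L^\infty x^2(\Delta_b\sqrt f)^2dx\le b(L+b)^2f(L)+2b\int_L^\infty xf\,dx\le\frac{CV(L)}K\sim CK^{1-\alpha}V(b),$$

and likewise on the left. In both cases (A.2) gives $\kappa(F)=0$. ∎

### Proof of Proposition 3.3

*One perturbation.* Fix $\delta>0$ and $N\in\mathbb N$. Limits are taken as $R\to\infty$.

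Let $t(x)=R\tanh(x/R)$ and $\sigma_R^2=\int t^2dF$. Then $\sigma_R\to\infty$, and $|t|/\sigma_R\to0$ weakly in $L_2(F)$. Choose $s_0>0$ with $|\hat F|^N\ge\frac12$ on $[0,2s_0]$. Averaging over $s$ shows that, for large $R$, some $s\in[s_0,2s_0]$ satisfies $\int t^2\sin^2(sx)\,dF\ge\sigma_R^2/3$. Put

$$\theta(x)=\frac\delta{s\,\sigma_R}\,\frac{t(x)}x\cos(sx),\qquad F_R\propto(1+\theta)F.$$

The function $\theta$ is even and vanishes at infinity. Uniformly in $x$, we have $\theta\to0$ and $-x\theta'=\delta\sigma_R^{-1}t(x)\sin(sx)+o(1)$. The score of $F_R$ is $\Lambda_R=\Lambda-x\theta'/(1+\theta)$. Hence

$$\mathcal I(F_R)^{1/2}\le\mathcal I(F)^{1/2}+\delta+o(1).$$

Let $\phi(x)=t(x)e^{isx}/\sigma_R$ and $n\le N$, and sample from $F_R$. Since $|t|$ is subadditive, $E|\phi(S_n)|^2\le n+o(1)$. Since $|t(x+y)-t(x)|\le2|t(y)|$,

$$E\,\phi(x+S_{n-1})=\phi(x)\hat F_R(s)^{n-1}+o(1)\quad\text{uniformly in }x.$$

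Finally, $\operatorname{Im}\int\Lambda_R\phi\,dF_R\ge\delta/3-o(1)$. The score of $S_n$ is $nE[\Lambda_R(X_1)\mid S_n]$. So for large $R$ and all $n\le N$,

$$\mathcal I(F_R^{*n})\ge\frac{n^2\,|E\Lambda_R(X_1)\phi(S_n)|^2}{E|\phi(S_n)|^2}>\frac{n\delta^2}{40}.$$

*Iteration.* Choose $N_0<N_1<\cdots$ with $\varepsilon_n\le4^{-k}/40$ for $n>N_{k-1}$. In step $k$, perturb the current law with $\delta=2^{-k}$ and $N=N_k$, increasing $\mathcal I^{1/2}$ by at most $2\delta$.

By lower semicontinuity, the finitely many strict inequalities obtained so far persist if all later perturbations are small enough in the supremum norm. We take them that small, and also so small that the densities with respect to $F$ converge uniformly within $[\frac12,2]$. The limit $F'$ has finite information, again by semicontinuity, and $\mathcal I(F'^{\,*n})\ge n\varepsilon_n$ for $n>N_0$. ∎
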